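\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pot}{{\rm pot}}
\newcommand{\har}{{\rm har}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Separable Games and Weighted\\ Potential--Harmonic Decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arditti, Como, and Fagnani proved that the potential and harmonic components of a finite game are separable on the undirected version of the game's hypergraph. We extend this theorem to the decomposition into an exact potential game and a weighted harmonic game, where each player's weight may depend on the actions of the others. First, we show that their conclusion holds for all games if and only if the weights have product form, and in that case we determine the minimal hypergraphs of both components. Then, for weights within a factor $\kappa$ of product form, we show that after $k$ enlargements of the hypergraph along the dependencies of the weights, both components are separable up to a weighted $L^2$ error of $1/\sinh((k+1)\alpha)$ times the norm of the harmonic one, where $\cosh\alpha=(\kappa+1)/(\kappa-1)$. This constant is optimal for every $k$ and $\kappa>1$. Finally, for graphical games with bounded utilities and local weights in $[1,\kappa]$, we bound the error of each single player. On graphs of subexponential growth, with reference probabilities bounded below, it decays exponentially at every strategy profile. On trees of large enough bounded degree this fails for every $\kappa>1$, even in mean square.
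\end{abstract}

\section{Introduction}

In a network game, the utility of a player is built from her interactions with small groups of other players. Graphical games \cite{Kearns} record who interacts with whom. The separable games of Arditti, Como, and Fagnani \cite{ACF,ACFjournal} also record the groups, by means of a forward directed hypergraph (FDH-graph) $\mc F$. In a potential game, this structure passes to the potential function \cite{BT,ACF}. A general finite game is, up to non-strategic terms, the sum of a potential and a harmonic game \cite{Candogan}. Theorem 4 of \cite{ACF} states that both components of an $\mc F$-separable game are separable on the underlying undirected FDH-graph $\mc F^{\leftrightarrow}$; see also \cite{ACFgraphical}.

That theorem concerns one particular weighting: the potential component is the least-squares approximation of the game by an exact potential game when all unilateral deviations count the same. Abdou, Pnevmatikos, Scarsini, and Venel \cite{Abdou} introduced a much wider family of harmonic games, in which the incentives of player $i$ are weighted by a positive function $\gamma_i(x_{-i})$ of the other players' actions. The vector $\gamma$ is called a co-measure. For every co-measure, a game splits uniquely into an exact potential game and a $\gamma$-harmonic game. This splitting appears, for instance, when the rate at which a player revises her action depends on what her neighbors do (Remark \ref{rem:logit}). The proof in \cite{ACF} treats each hyperlink as a game on its own, and it no longer applies when the weights couple a hyperlink to the players outside it. This paper determines how much separability survives.

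Our first result, Theorem \ref{theo:exact}, finds the exact range of validity of \cite[Theorem 4]{ACF}: its conclusion holds for all games if and only if $\gamma$ is a product co-measure. In that case we also replace the upper bound $\mc F^{\leftrightarrow}$ by the minimal FDH-graphs of the two components.

Our main result, Theorem \ref{theo:main}, covers all co-measures. Suppose that $\gamma$ is within a factor $\kappa$ of a product co-measure, and let $\mc F_k$ be obtained from $\mc F_0=\mc F^{\leftrightarrow}$ by $k$ enlargements along the dependencies of the weights. We construct an $\mc F_k$-separable potential game $v$ such that, in the weighted $L^2$ norm,
\[
\|u_\pot-v\|_\gamma\le\frac{\|u_\har\|_\gamma}{\sinh((k+1)\alpha)}\,,\qquad \alpha=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\,.
\]
The bound does not depend on the number of players, the number of actions, or the hypergraph. Theorem 4 of \cite{ACF} is contained in the case $\kappa=1$, $k=0$. By Proposition \ref{prop:sharp}, the constant cannot be lowered for any $k$ and $\kappa>1$.

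Finally, we ask whether the error is small for every single player in a graphical game with bounded utilities and local weights in $[1,\kappa]$. On graphs of subexponential growth, with reference probabilities bounded below, Theorem \ref{theo:uniform} gives exponential decay at every strategy profile and for every $\kappa$. Under a degree bound alone, Theorem \ref{theo:degree} shows that decay in mean square holds for small degrees and fails for large ones. Both degree bounds are of order $(\kappa-1)^{-2}$ as $\kappa\downarrow1$.

Several of our tools come from earlier work. The expansion of Hoeffding \cite{Hoeffding} underlies Sandholm's characterization of potential games \cite{Sandholm}. For uniform weights, explicit formulas for the potential component are known \cite{Zhang}, \cite[Lemma 1]{Lin}, and formula \eqref{eq:formula} below extends them to product co-measures. The decomposition in \cite{Abdou} differs from ours: its first component becomes a potential game only after each utility is multiplied by $\gamma_i$, so it reduces to constant weights by rescaling. The use of Chebyshev polynomials to obtain decay at rate $e^{-\alpha}$ is due to Demko, Moss, and Smith \cite{DMS}, for inverses of band matrices, and related iterations are used in homogenization \cite{EM,KY}. The case $k=0$ of our inequality is a form of Kantorovich's inequality. The proof of Theorem \ref{theo:uniform} combines entropy decay with finite speed of propagation, a standard method for spin systems \cite{SZ}.

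Section \ref{sec:background} collects the notions that we need. Section \ref{sec:exact} deals with exact separability, Section \ref{sec:main} with the sharp bound for general co-measures, and Section \ref{sec:players} with single players. Section \ref{sec:conclusion} lists two open questions.

\section{Technical background}\label{sec:background}

This section recalls the terminology of \cite{ACF} and sets up the weighted decomposition.

\subsection{Graph-theoretic preliminaries}

Let $\mc V$ be a finite set with $|\mc V|\ge2$. An \emph{H-graph} $\mc H=(\mc V,\mc L)$ has nonempty subsets of $\mc V$ as hyperlinks. An \emph{FDH-graph} $\mc F=(\mc V,\mc D)$ has as hyperlinks pairs $(i,\mc J)$ with $\mc J\subseteq\mc V\setminus\{i\}$. Unlike \cite{ACF}, we allow $\mc J=\emptyset$, to account for utilities that depend only on the player's own action. We write $\mc F_1\preceq\mc F_2$ if for each hyperlink $(i,\mc J)$ of $\mc F_1$ there is a hyperlink $(i,\mc K)$ of $\mc F_2$ with $\mc J\subseteq\mc K$. An FDH-graph is \emph{simple} if it has no two hyperlinks $(i,\mc J)$, $(i,\mc K)$ with $\mc J\subsetneq\mc K$.

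The H-graph $\mc H^{\mc F}$ has the hyperlinks $\{i\}\cup\mc J$ for $(i,\mc J)\in\mc D$. The FDH-graph $\mc F^{\mc H}$ has the hyperlinks $(i,\mc S\setminus\{i\})$ for $i\in\mc S\in\mc L$. We put $\mc F^{\leftrightarrow}=\mc F^{(\mc H^{\mc F})}$ and note that $(\mc F^{\mc H})^{\leftrightarrow}=\mc F^{\mc H}$.

\subsection{Game-theoretic preliminaries}

Each player $i\in\mc V$ has a finite action set $\mc A_i$ with $|\mc A_i|\ge2$, and a strictly positive reference probability $p_i$ on $\mc A_i$. Let $\mc X=\prod_i\mc A_i$, let $\E$ denote expectation under $p=\bigotimes_ip_i$, and for $f:\mc X\to\R$ put
\[
E_if(x)=\sum_{a\in\mc A_i}p_i(a)f(a,x_{-i})\,,\qquad D_if=f-E_if\,.
\]
A game is a vector $u=(u_i)_{i\in\mc V}$ of functions on $\mc X$. It is \emph{$\mc F$-separable} if
\begin{equation}\label{eq:separable}
u_i(x)=\sum_{\mc J:(i,\mc J)\in\mc D}u_{i,\mc J}(x_i,x_{\mc J})+n_i(x_{-i})\,,\qquad i\in\mc V\,.
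\end{equation}
The games $u$ and $(D_iu_i)_i$ differ only by non-strategic terms $n_i(x_{-i})$. We therefore work throughout in the space $\mc U$ of \emph{normalized} games, those with $D_iu_i=u_i$ for all $i$. For such games we may take $n_i=0$, as is seen by applying $D_i$ to \eqref{eq:separable}. The exact \emph{potential games} \cite{MS} in $\mc U$ are the games $\nabla\phi=(D_i\phi)_i$ with $\phi:\mc X\to\R$. They form a subspace $\mc P$, and $\nabla\phi=0$ only if $\phi$ is constant.

\begin{definition}[\cite{Abdou}]
A \emph{co-measure} is a vector $\gamma=(\gamma_i)_i$ of positive functions on $\mc X$ such that $\gamma_i$ does not depend on $x_i$. It is a \emph{product co-measure} if
\begin{equation}\label{eq:product}
\gamma_i(x)=\lambda_i\prod_{j\ne i}c_j(x_j)\,,\qquad i\in\mc V\,,
\end{equation}
for positive constants $\lambda_i$ and positive functions $c_j$. A game $u\in\mc U$ is \emph{$\gamma$-harmonic} if $\sum_i\gamma_iu_i=0$.
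\end{definition}

In \cite{Abdou} the reference measures need not have mass one; we absorb their masses into $\gamma$. Equip $\mc U$ with the inner product $\langle u,v\rangle_\gamma=\sum_i\E[\gamma_iu_iv_i]$ and the norm $\|\cdot\|_\gamma$. Since $D_i$ is self-adjoint in $L^2(p)$ and commutes with multiplication by $\gamma_i$,
\[
\langle u,\nabla\phi\rangle_\gamma=\E\Big[\phi\sum_i\gamma_iu_i\Big]\,.
\]
Hence the $\gamma$-harmonic games form the orthogonal complement of $\mc P$, and every $u\in\mc U$ has a unique decomposition
\[
u=u_\pot+u_\har\,,\qquad u_\pot\in\mc P\,,\quad u_\har\ \text{$\gamma$-harmonic}\,.
\]
Moreover, $u_\pot=\nabla\phi$ if and only if
\begin{equation}\label{eq:poisson}
\sum_i\gamma_iD_i\phi=\sum_i\gamma_iu_i\,.
\end{equation}
The decomposition of \cite{Candogan,ACF} corresponds to uniform $p_i$ and $\gamma_i=|\mc A_i|$.

\begin{remark}\label{rem:logit}
Let player $i$ revise at rate $\gamma_i(x)$ and choose action $a$ with probability proportional to $p_i(a)e^{\beta u_i(a,x_{-i})}$. The stationary density $\rho_\beta$ with respect to $p$ solves
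$\sum_i\gamma_i\big(\rho_\beta-e^{\beta u_i}E_i\rho_\beta/E_ie^{\beta u_i}\big)=0$.
Differentiating at $\beta=0$ gives \eqref{eq:poisson}. Thus $\rho_\beta=1+\beta\phi+O(\beta^2)$, where $\phi$ is the mean-zero potential of $u_\pot$. For uniform revision rates, see \cite{Lin}.
\end{remark}

\subsection{Minimal FDH-graphs}

The \emph{minimal FDH-graph} $\mc F_u$ of a game is the simple FDH-graph such that $u$ is $\mc F$-separable exactly when $\mc F_u\preceq\mc F$ \cite[Theorem 1]{ACF}. It can be read off a Hoeffding expansion. Let $q=\bigotimes_iq_i$ be any strictly positive product probability, let $E^q_i$ be the average over $x_i$ under $q_i$, and put
\[
f^{\mc S}=\prod_{i\in\mc S}(I-E_i^q)\prod_{j\notin\mc S}E^q_j\,f\,,\qquad\text{so that}\qquad f=\sum_{\mc S\subseteq\mc V}f^{\mc S}\,.
\]

\begin{lemma}\label{lemma:hoeffding}
The hyperlinks of $\mc F_u$ are the pairs $(i,\mc S\setminus\{i\})$ such that $\mc S$ is maximal among the sets with $i\in\mc S$ and $u_i^{\mc S}\ne0$.
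\end{lemma}

\begin{proof}
The function $f^{\mc S}$ depends only on $x_{\mc S}$, and it vanishes if $f$ does not depend on some $x_j$ with $j\in\mc S$. So \eqref{eq:separable} implies that every $\mc S\ni i$ with $u_i^{\mc S}\ne0$ lies in $\{i\}\cup\mc J$ for some $(i,\mc J)\in\mc D$. Conversely, this property yields \eqref{eq:separable} by grouping the terms of $u_i=\sum_{\mc S}u_i^{\mc S}$.
\end{proof}

\section{Exact separability of the components}\label{sec:exact}

In this section we characterize the co-measures for which the conclusion of \cite[Theorem 4]{ACF} holds. For a product co-measure \eqref{eq:product}, we take Hoeffding components with respect to $q_i\propto c_ip_i$ and define the operators
\[
\Lambda_i=\frac{\lambda_i}{c_i(x_i)}D_i\,,\qquad\Lambda_{\mc S}=\sum_{i\in\mc S}\Lambda_i\,.
\]

\begin{theorem}\label{theo:exact}
For a co-measure $\gamma$, the following are equivalent:
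\begin{itemize}
\item[(a)] $\gamma$ is a product co-measure;
\item[(b)] for every $\mc F$ and every $\mc F$-separable $u\in\mc U$, the games $u_\pot$ and $u_\har$ are $\mc F^{\leftrightarrow}$-separable;
\item[(c)] the conclusion of (b) holds whenever $\mc F$ has a single hyperlink, of the form $(i,\{j\})$.
\end{itemize}
In this case, $(i,\mc S\setminus\{i\})$ is a hyperlink of $\mc F_{u_\pot}$, respectively of $\mc F_{u_\har}$, if and only if $\mc S$ is maximal among the sets containing $i$ for which
\begin{equation}\label{eq:minimal}
\sum_{j\in\mc S}\Lambda_ju_j^{\mc S}\ne0\,,\qquad\text{respectively}\qquad\sum_{j\in\mc S}\Lambda_j\big(u_i^{\mc S}-u_j^{\mc S}\big)\ne0\,.
\end{equation}
\end{theorem}

\begin{proof}
Assume (a). The inner product of $f$ and $\Lambda_ig$ in $L^2(q)$ is a positive multiple of $\E[\gamma_iD_if\,D_ig]$. Thus $\Lambda_i$ is self-adjoint and positive semidefinite in $L^2(q)$, and its kernel is the range of $E_i^q$. In particular $\Lambda_iE_i^q=E_i^q\Lambda_i=0$. As $\Lambda_i$ acts only on the $i$-th variable, it also commutes with $E^q_j$ for $j\ne i$. It therefore commutes with the projection $f\mapsto f^{\mc S}$. On the range of this projection, it is zero if $i\notin\mc S$ and positive definite if $i\in\mc S$.

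Dividing \eqref{eq:poisson} by $\prod_jc_j$ gives $\sum_j\Lambda_j\phi=\sum_j\Lambda_ju_j$. Hence, for $i\in\mc S$,
\begin{equation}\label{eq:formula}
\phi^{\mc S}=\Lambda_{\mc S}^{-1}\sum_{j\in\mc S}\Lambda_ju_j^{\mc S}\,,\qquad
u_i^{\mc S}-\phi^{\mc S}=\Lambda_{\mc S}^{-1}\sum_{j\in\mc S}\Lambda_j\big(u_i^{\mc S}-u_j^{\mc S}\big)\,,
\end{equation}
with the inverse taken on that range. Since $(D_i\phi)^{\mc S}=\phi^{\mc S}$ for $i\in\mc S$, these are the $\mc S$-components of the $i$-th utilities of $u_\pot$ and $u_\har$. Lemma \ref{lemma:hoeffding} now gives \eqref{eq:minimal}. If $u$ is $\mc F$-separable, both expressions vanish unless $\mc S$ lies in a hyperlink of $\mc H^{\mc F}$. This proves (b), which trivially implies (c).

Assume (c). Fix a profile $o$ and players $i\ne j$, and write $x=(x_i,x_j,z)$ and $o=(o_i,o_j,z_0)$. For $l=i,j$, the function $g_l(a)=\mathbf 1_{\{a=o_l\}}-p_l(o_l)$ has mean zero and never vanishes. Define $u\in\mc U$ by
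\[
u_i(x)=\frac{g_i(x_i)g_j(x_j)}{\gamma_i(x_j,z_0)}\,,\qquad
u_j(x)=-\frac{g_i(x_i)g_j(x_j)}{\gamma_j(x_i,z_0)}\,,\qquad u_l=0\quad(l\ne i,j)\,.
\]
This is a sum of two games of the type in (c). By linearity, $u_\pot=\nabla\phi$ has $D_l\phi=0$ for $l\ne i,j$, so $\phi$ depends only on $(x_i,x_j)$. At $z=z_0$, equation \eqref{eq:poisson} reads
\[
\gamma_i(x_j,z_0)D_i\phi+\gamma_j(x_i,z_0)D_j\phi=0\,.
\]
Multiplying by $\phi$ and averaging gives $D_i\phi=D_j\phi=0$. Hence $u$ is $\gamma$-harmonic, which means that
\begin{equation}\label{eq:ratio}
\frac{\gamma_i(x_j,z)}{\gamma_i(x_j,z_0)}=\frac{\gamma_j(x_i,z)}{\gamma_j(x_i,z_0)}\qquad\text{for all }x_i,x_j,z\,.
\end{equation}
This holds for all pairs $i\ne j$. Taking $x$ to differ from $o$ only in one coordinate $l\ne i,j$, we see that $c_l(a)=\gamma_i(a,o_{-l})/\gamma_i(o)$ does not depend on the choice of $i\ne l$. Also, the left side of \eqref{eq:ratio} does not depend on $x_j$, because the right side does not. Therefore $\gamma_i(x)=c_j(x_j)\gamma_i(o_j,x_{-j})$. Applying this successively to all $j\ne i$ gives \eqref{eq:product} with $\lambda_i=\gamma_i(o)$.
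\end{proof}

The theorem tells when the enlargement from $\mc F$ to $\mc F^{\leftrightarrow}$ really takes place. A simple sufficient condition is the following.

\begin{corollary}\label{cor:forced}
Let $\gamma$ be a product co-measure, and let $\mc S$ be a maximal hyperlink of $\mc H^{\mc F_u}$ with $|\mc S|\ge2$. Suppose that $(i,\mc S\setminus\{i\})$ is a hyperlink of $\mc F_u$ for exactly one $i\in\mc S$. Then $(j,\mc S\setminus\{j\})$ is a hyperlink of both $\mc F_{u_\pot}$ and $\mc F_{u_\har}$ for every $j\in\mc S$.
\end{corollary}

\begin{proof}
We have $u_i^{\mc S}\ne0$ and $u_j^{\mc S}=0$ for the other $j\in\mc S$. Each sum in \eqref{eq:minimal} is then $\pm\Lambda_iu_i^{\mc S}$ or $\Lambda_{\mc S\setminus\{i\}}u_i^{\mc S}$, and is nonzero by positive definiteness. For strict supersets of $\mc S$ all these sums vanish.
\end{proof}

\begin{example}
The best-shot public good game has actions in $\{0,1\}$ and, before normalization, utilities $1-\prod_{j\in\mc N_i^\bullet}(1-x_j)-cx_i$, where $\mc N_i^\bullet$ is the closed neighborhood of $i$ in an undirected graph. Suppose that no node is isolated and that $\mc N_i^\bullet\not\subseteq\mc N_j^\bullet$ for $i\ne j$. The $\mc N_i^\bullet$-component of $u_i$ is nonzero, so Corollary \ref{cor:forced} applies to every $\mc N_i^\bullet$. For every product co-measure, both components thus have minimal FDH-graph exactly $\mc F_u^{\leftrightarrow}$.
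\end{example}

\section{The components under a general co-measure}\label{sec:main}

By Theorem \ref{theo:exact}, separability on $\mc F^{\leftrightarrow}$ is lost for some game as soon as $\gamma$ is not a product. In this section we quantify the loss. Write
\begin{equation}\label{eq:contrast}
\gamma_i=\theta_i\gamma_i^0\,,\qquad\max\theta_i\le\kappa\min\theta_i\,,\qquad i\in\mc V\,,
\end{equation}
where $\gamma^0$ is a product co-measure. Let $\mc W$ be an FDH-graph such that each $\theta_i$ is a constant plus a sum of functions of $x_{\mc K}$ over the hyperlinks $(i,\mc K)$ of $\mc W$. Every co-measure has such a representation, for instance with $\gamma^0\equiv1$. Put
\begin{equation}\label{eq:alpha}
\delta=\frac{\kappa-1}{\kappa+1}\,,\qquad\alpha=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\,,\qquad\text{so that}\quad\cosh\alpha=\frac1\delta\,,
\end{equation}
with $\alpha=\infty$ if $\kappa=1$.

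\begin{definition}
Given an FDH-graph $\mc F$, let $\mc L_0$ be the hyperlink set of $\mc H^{\mc F}$ and let
\[
\mc L_{k+1}=\mc L_k\cup\{\mc S\cup\mc K:\ i\in\mc S\in\mc L_k,\ (i,\mc K)\text{ a hyperlink of }\mc W\}\,.
\]
The \emph{$k$-th enlargement} of $\mc F$ along $\mc W$ is $\mc F_k=\mc F^{(\mc V,\mc L_k)}$. In particular, $\mc F_0=\mc F^{\leftrightarrow}$.
\end{definition}

Each step attaches a single set $\mc K$ to a hyperlink. The hyperlinks of $\mc F_k$ thus have size at most linear in $k$, however fast the network expands.

\subsection{The upper bound}

\begin{theorem}\label{theo:main}
Let $\gamma$ and $\mc W$ be as above and let $k\ge0$. There is a linear map $\Pi_k:\mc U\to\mc P$ such that, for every $\mc F$ and every $\mc F$-separable $u\in\mc U$, the games $\Pi_ku$ and $u-\Pi_ku$ are $\mc F_k$-separable and
\begin{equation}\label{eq:main}
\|u_\pot-\Pi_ku\|_\gamma=\|u_\har-(u-\Pi_ku)\|_\gamma\le\frac{\|u_\har\|_\gamma}{\sinh((k+1)\alpha)}\,.
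\end{equation}
\end{theorem}

\begin{proof}
If $\kappa=1$, then $\gamma$ is a product co-measure, and by Theorem \ref{theo:exact} we can take $\Pi_ku=u_\pot$. Let $\kappa>1$. After moving a constant factor from $\theta_i$ to $\gamma_i^0$, we may assume that $\theta_i=1-\delta Z_i$ with $|Z_i|\le1$.

Write $\langle\cdot,\cdot\rangle$ for $\langle\cdot,\cdot\rangle_{\gamma^0}$, and let $P$ be the orthogonal projection onto $\mc P$ for this inner product. Since $Z_i$ does not depend on $x_i$, the formula $(Zv)_i=Z_iv_i$ defines a self-adjoint contraction $Z$ of $\mc U$. With $\Theta=I-\delta Z$ we have $\langle v,v'\rangle_\gamma=\langle v,\Theta v'\rangle$. The restriction $M$ of $PZ$ to $\mc P$ is self-adjoint with spectrum in $[-1,1]$. Hence $B=I-\delta M$ is positive definite on $\mc P$, and $\langle v,v'\rangle_\gamma=\langle v,Bv'\rangle$ for $v,v'\in\mc P$.

Let $U_k$ be the Chebyshev polynomial of the second kind, so that $U_k(\cos\omega)=\sin((k+1)\omega)/\sin\omega$, and let $s(t)=U_k(t)/U_k(1/\delta)$. As $U_k(1/\delta)=\sinh((k+1)\alpha)/\sinh\alpha$,
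\begin{equation}\label{eq:chebyshev}
(1-t^2)s(t)^2\le\frac{\sinh^2\alpha}{\sinh^2((k+1)\alpha)}\,,\qquad -1\le t\le1\,.
\end{equation}
Since $s(1/\delta)=1$, the function $w(t)=(1-s(t))/(1-\delta t)$ is a polynomial of degree $k-1$, with $w=0$ if $k=0$. We define
\[
\Pi_ku=Pu-\delta\,w(M)PZ(u-Pu)\,.
\]

\emph{Separability.} Let $\mc U^{(l)}$ be the space of $\mc F_l$-separable games in $\mc U$. These spaces increase with $l$, and $u\in\mc U^{(0)}$. Since $\mc F_l^{\leftrightarrow}=\mc F_l$, Theorem \ref{theo:exact} gives $P\mc U^{(l)}\subseteq\mc U^{(l)}$. If $v\in\mc U^{(l)}$, then $v_i$ is a sum of functions of $x_{\mc S}$ with $i\in\mc S\in\mc L_l$. So $Z_iv_i$ is a sum of functions of $x_{\mc S}$ or of $x_{\mc S\cup\mc K}$, with $(i,\mc K)$ a hyperlink of $\mc W$. Thus $Z\mc U^{(l)}\subseteq\mc U^{(l+1)}$. Each term of $\Pi_k$ contains at most $k$ factors $Z$, so $\Pi_ku$ and $u-\Pi_ku$ belong to $\mc U^{(k)}$.

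\emph{The error.} Let $h=u_\har$ and $g=Ph$. Then $Pu=u_\pot+g$ and $u-Pu=h-g$. Harmonicity of $h$ says that $P\Theta h=0$, that is, $\delta PZh=g$. Therefore $\delta PZ(u-Pu)=Bg$, and
\[
e:=\Pi_ku-u_\pot=g-w(M)Bg=s(M)g\,.
\]
With $y=s(M)Be\in\mc P$, we obtain
\[
\|e\|_\gamma^2=\langle s(M)g,Be\rangle=\langle g,y\rangle=\langle h,y\rangle=\langle h,\Theta^{-1}y-B^{-1}y\rangle_\gamma\,,
\]
where the last step uses $\langle h,B^{-1}y\rangle_\gamma=0$. Consequently,
\begin{equation}\label{eq:duality}
\|e\|_\gamma^2\le\|h\|_\gamma\,\|\Theta^{-1}y-B^{-1}y\|_\gamma\,.
\end{equation}
Expanding the square gives
\[
\|\Theta^{-1}y-B^{-1}y\|_\gamma^2=\langle y,\Theta^{-1}y\rangle-\langle y,B^{-1}y\rangle\,.
\]
We now use the identity
\[
\frac{1+\delta t}{1-\delta^2}-\frac1{1-\delta t}=\frac{1}{\sinh^2\alpha}\cdot\frac{1-t^2}{1-\delta t}
\]
twice. First, its right side is nonnegative on $[-1,1]$, so $\Theta^{-1}\le(I+\delta Z)/(1-\delta^2)$. Second, $\langle y,Zy\rangle=\langle y,My\rangle$, and we apply the identity to $M$. This yields
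\begin{align*}
\|\Theta^{-1}y-B^{-1}y\|_\gamma^2
&\le\frac{\langle y,(I-M^2)B^{-1}y\rangle}{\sinh^2\alpha}
=\frac{\langle e,(I-M^2)s(M)^2Be\rangle}{\sinh^2\alpha}\\
&\le\frac{\|e\|_\gamma^2}{\sinh^2((k+1)\alpha)}\,,
\end{align*}
by \eqref{eq:chebyshev} and the spectral theorem for $M$. Together with \eqref{eq:duality}, this proves \eqref{eq:main}.
\end{proof}

\subsection{Optimality}

No other approximation, linear or not, achieves a smaller constant, even for pairwise games on a line.

\begin{proposition}\label{prop:sharp}
Let $\kappa>1$, $k\ge0$, and $0\le C<1/\sinh((k+1)\alpha)$. There is an instance of Theorem \ref{theo:main}, with binary actions, uniform $p$, constant $\gamma^0_i$, and $\mc F$ having a single pairwise hyperlink, in which every $\mc F_k$-separable $v\in\mc P$ satisfies $\|u_\pot-v\|_\gamma>C\|u_\har\|_\gamma$.
\end{proposition}

\begin{proof}
Let $m=k+1$, $\mc V=\{0,\dots,m+1\}$, and $\mc A_i=\{-1,1\}$. Let $u_0=x_0x_1$ and $u_i=0$ for $i\ge1$. For $\varepsilon>0$, put
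\[
\gamma_0=1/\varepsilon\,,\qquad\gamma_i=1-\delta x_{i-1}x_{i+1}\quad(1\le i\le m)\,,\qquad\gamma_{m+1}=\varepsilon\,.
\]
Rates of this form go back to Glauber \cite{Glauber}. Then \eqref{eq:contrast} holds with $\gamma^0=(1/\varepsilon,1,\dots,1,\varepsilon)$. Let $\mc F$ have the hyperlink $(0,\{1\})$, and let $\mc W$ have the hyperlinks $(i,\{i-1,i+1\})$, $1\le i\le m$. All sets in $\mc L_k$ lie in $\{0,\dots,m\}$. So if $v=\nabla\psi$ is $\mc F_k$-separable, then $\psi$ does not depend on $x_{m+1}$.

Write an arbitrary $\psi$ as $\psi_a+\psi'$, where $\psi_a=\sum_{j=0}^ma_jx_jx_{j+1}$ and $\psi'$ collects the other multilinear monomials. Let $Y_i$ be the span of the monomials $x_jx_{j+1}$ that contain $x_i$. Then $u_i-D_i\psi_a\in Y_i$, $\gamma_iY_i\subseteq Y_i$, and $D_i\psi'$ is orthogonal to $Y_i$ in $L^2(p)$. Hence
\begin{equation}\label{eq:energy}
\|u-\nabla\psi\|_\gamma^2=\varepsilon^{-1}(1-a_0)^2+Q(a)+\varepsilon a_m^2+\|\nabla\psi'\|_\gamma^2\,,
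\end{equation}
where $Q$ is the positive definite form
\begin{align*}
Q(a)&=\sum_{i=1}^m\big(a_{i-1}^2+a_i^2-2\delta a_{i-1}a_i\big)\\
&=a_0(a_0-\delta a_1)+\sum_{j=1}^{m-1}a_j\big(2a_j-\delta a_{j-1}-\delta a_{j+1}\big)+a_m(a_m-\delta a_{m-1})\,.
\end{align*}
For $a_j=\cosh((m-j)\alpha)/\cosh(m\alpha)$, only the first term of the last line is nonzero, and it equals $Q_1=\tanh\alpha\,\tanh(m\alpha)$. As $\|u_\har\|^2_\gamma$ is the minimum of \eqref{eq:energy}, we get $\|u_\har\|_\gamma^2\le Q_1+\varepsilon$.

If $v=\nabla\psi$ is $\mc F_k$-separable, then $a_m=0$. For given $a_0$, the form $Q$ is then minimized at $a_j=a_0\sinh((m-j)\alpha)/\sinh(m\alpha)$, where its partial derivatives in $a_1,\dots,a_{m-1}$ vanish. The minimum is $Q_2a_0^2$, with $Q_2=\tanh\alpha\,\coth(m\alpha)$. Minimizing \eqref{eq:energy} over $a_0$ gives $\|u-v\|_\gamma^2\ge Q_2/(1+\varepsilon Q_2)$.

Finally, $Q_2/Q_1=1+1/\sinh^2(m\alpha)>1+C^2$. For small $\varepsilon$ we therefore have
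\[
\|u_\pot-v\|_\gamma^2=\|u-v\|_\gamma^2-\|u_\har\|_\gamma^2>C^2\|u_\har\|_\gamma^2\,.\qedhere
\]
\end{proof}

\section{Bounds for single players in graphical games}\label{sec:players}

The norm in Theorem \ref{theo:main} sums over all players, so the error could concentrate on a few of them. In this section we study when this happens.

Let $\mc G$ be an undirected graph on $\mc V$, and let $\mc B_i(r)$ be the ball of radius $r$ around $i$. We call $(u,\gamma)$ a \emph{$(\mc G,\kappa)$-pair} if $u\in\mc U$, $\gamma$ is a co-measure, and for every $i$ the functions $u_i$ and $\gamma_i$ depend only on the actions in $\mc B_i(1)$ and satisfy
\[
|u_i|\le1\,,\qquad1\le\gamma_i\le\kappa\,.
\]
A function is \emph{$r$-local} if it is a sum of functions each depending on the actions in one ball of radius $r$. Throughout, $\phi$ is a potential of $u_\pot$, and $\|\cdot\|_2$ is the norm of $L^2(p)$. For a product co-measure, $\phi$ is $1$-local by \eqref{eq:formula}.

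\subsection{Graphs of subexponential growth}

\begin{theorem}\label{theo:uniform}
Let $\kappa\ge1$, $p_*>0$, and let $b(r)\ge1$ satisfy $r^{-1}\log b(r)\to0$. There are $C,c>0$, depending only on $\kappa$, $p_*$, and $b$, with the following property. If $|\mc B_i(r)|\le b(r)$ and $p_i(a)\ge p_*$ for all $i,r,a$, then for every $(\mc G,\kappa)$-pair and every $r\ge1$ there is an $r$-local $\psi_r$ such that
\[
\max_{j\in\mc V}\|D_j(\phi-\psi_r)\|_\infty\le Ce^{-cr}\,.
\]
\end{theorem}

\begin{proof}
Fix $i$ and put $f=\gamma_iu_i$, so that $|f|\le\kappa$ and $E_if=0$. For $r\ge1$, let
\[
L_r=\sum_{j\in\mc B_i(r-1)}\gamma_jD_j\,,\qquad f_r(t)=e^{-tL_r}f\,.
\]
The operator $-L_r$ generates the Markov chain in which each $j\in\mc B_i(r-1)$ redraws her action from $p_j$ at rate $\gamma_j(x)$. The function $f_r(t)$ depends only on the actions in $\mc B_i(r)$.

\emph{Large times.} Fix the initial profile. The actions outside $\mc B_i(r-1)$ are frozen, and the chain is reversible for the product of the $p_j$ over $j\in\mc B_i(r-1)$. In this paragraph $\E$ refers to that product. Let $\rho$ be the density of the law at time $t>0$, and let $H(t)=\E[\rho\log\rho]$. Put ${\rm Ent}_j\rho=E_j(\rho\log\rho)-(E_j\rho)\log E_j\rho\ge0$. Then
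\[
H'(t)=-\sum_j\E\big[\gamma_j\big(E_j(\rho\log\rho)-E_j\rho\,E_j\log\rho\big)\big]\le-\sum_j\E[{\rm Ent}_j\rho]\le-H(t)\,.
\]
The first inequality follows from Jensen's inequality and $\gamma_j\ge1$. The second is the subadditivity of entropy for product measures \cite[Chapter 4]{BLM}. We have $H(0)\le|\mc B_i(r-1)|\log(1/p_*)$ and $\E f=0$. Pinsker's inequality $\E|\rho-1|\le\sqrt{2H(t)}$ thus gives
\begin{equation}\label{eq:large}
\|f_r(t)\|_\infty\le\kappa\sqrt{2|\mc B_i(r-1)|\log(1/p_*)}\;e^{-t/2}\,.
\end{equation}

\emph{Small times.} Start the chains for $r$ and $r+1$ at the same profile and couple them as follows. Each player $j$ has a Poisson clock of rate $\kappa$. Each ring carries an independent uniform mark $\xi\in[0,\kappa]$ and an independent sample from $p_j$. In each chain where $j$ is not frozen, she adopts the sample if $\xi\le\gamma_j(x)$.

The first disagreement at a player occurs at a ring of her clock. If she lies in $\mc B_i(r-1)$, it also requires an earlier disagreement at a neighbor. A disagreement in $\mc B_i(1)$ at time $t$ can therefore be traced back to a player at distance $r$ from $i$. This produces a path of distinct players $j_1\in\mc B_i(1),j_2,\dots,j_r$ whose clocks ring at times $t\ge t_1>\dots>t_r$. There are at most $b(1)^r$ such paths, so this event has probability at most $(b(1)\kappa t)^r/r!$. With $\tau=1/(e^2b(1)\kappa)$, we get
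\begin{equation}\label{eq:small}
\|f_{r+1}(t)-f_r(t)\|_\infty\le2\kappa e^{-r}\,,\qquad t\le\tau r\,.
\end{equation}

\emph{Summation.} Let $\phi_{i,r}=\int_0^\infty f_r(t)\,dt$. It depends only on the actions in $\mc B_i(r)$, and $L_r\phi_{i,r}=\gamma_iu_i$. Splitting the integral at $\tau r$ and using \eqref{eq:large} and \eqref{eq:small},
\[
\|\phi_{i,r+1}-\phi_{i,r}\|_\infty\le\eta_r:=2\kappa\tau re^{-r}+4\kappa\sqrt{2b(r)\log(1/p_*)}\;e^{-\tau r/2}\,.
\]
The function $\psi_r=\sum_i\phi_{i,r}$ is $r$-local. For $r>|\mc V|$, each $\mc B_i(r-1)$ is a connected component of $\mc G$, so $\psi_r$ solves \eqref{eq:poisson} and $\nabla\psi_r=\nabla\phi$. Only the players $i\in\mc B_j(s+1)$ contribute to $D_j(\psi_{s+1}-\psi_s)$. Since $b$ is subexponential,
\[
\|D_j(\phi-\psi_r)\|_\infty\le\sum_{s\ge r}2b(s+1)\eta_s\le Ce^{-\tau r/4}\,.\qedhere
\]
\end{proof}

\subsection{Graphs of bounded degree}

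The growth assumption cannot be replaced by a bound on the degree. In mean square, the outcome depends on how the degree compares with $\kappa$.

\begin{theorem}\label{theo:degree}
Let $\kappa>1$, let $\delta$ and $\alpha$ be as in \eqref{eq:alpha}, and let $d\ge2$ be an integer.
\begin{itemize}
\item[(i)] Suppose that $d<e^{2\alpha}$. There is $C=C(\kappa,d)$ such that, for every $\mc G$ of maximum degree at most $d+1$, every $(\mc G,\kappa)$-pair, and every $r\ge1$, some $r$-local $\psi$ satisfies
\[
\max_j\|D_j(\phi-\psi)\|_2\le C\big(\sqrt d\,e^{-\alpha}\big)^r\,.
\]
\item[(ii)] Suppose that $d$ is odd and $\sqrt d\,\min\{\delta,1/20\}>18$. For every $r\ge1$ and $R>0$, there are a tree $\mc G$ of maximum degree $d+1$ and a $(\mc G,\kappa)$-pair, with binary actions, uniform $p$, and pairwise utilities, such that every $r$-local $\psi$ satisfies
\[
\max_j\|D_j(\phi-\psi)\|_2>R\,.
\]
\end{itemize}
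\end{theorem}

As $\kappa\downarrow1$, the two bounds on $d$ are asymptotic to $4/\delta^2$ and $324/\delta^2$.

\begin{proof}
(i) Apply Theorem \ref{theo:main} with $\gamma^0\equiv1$ and with $\mc W$ having the hyperlinks $(i,\mc B_i(1)\setminus\{i\})$. Let $u^{[i]}$ be the game obtained from $u$ by setting all utilities but $u_i$ to zero. It is separable on the single hyperlink $(i,\mc B_i(1)\setminus\{i\})$, whose $k$-th enlargement stays within $\mc B_i(k+1)$. So $\Pi_ku^{[i]}$ has a potential that depends only on the actions in $\mc B_i(k+1)$. By linearity, $\Pi_ku=\nabla\psi_{k+1}$ with $\psi_{k+1}$ being $(k+1)$-local.

For the same reason, the $j$-th utility of $(\Pi_{k+1}-\Pi_k)u$ is unchanged when $u$ is replaced by $u'=\sum_{i\in\mc B_j(k+2)}u^{[i]}$. Balls of radius $s$ have at most $3d^s$ nodes. Using $\gamma_j\ge1$ and \eqref{eq:main} for $u'$, we get
\[
\|D_j(\psi_{k+2}-\psi_{k+1})\|_2\le\|(\Pi_{k+1}-\Pi_k)u'\|_\gamma\le\frac{2\|u'\|_\gamma}{\sinh((k+1)\alpha)}\le\frac{2\sqrt{3\kappa d^{k+2}}}{\sinh((k+1)\alpha)}\,.
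\]
Since $\Pi_ku\to u_\pot$, summing over $k\ge r-1$ proves (i).

(ii) Put $\delta_0=\min\{\delta,1/20\}$ and $\ell=2r+1$, and let $h\ge1$ be an integer to be chosen. The tree has levels $-\ell,\dots,h$. Each of the levels $-\ell,\dots,0$ has one node, and these nodes form a path $\mc S_*$. Each node on the levels $0,\dots,h-1$ has $d$ children. Let $\pi(i)$ be the parent of $i$, let $\mc A_i=\{-1,1\}$, and write $\chi_{\mc S}=\prod_{i\in\mc S}x_i$.

Let $u_i=x_ix_{\pi(i)}$ on level $h$, and $u_i=0$ elsewhere. Define
\[
Z_i=\begin{cases}
x_{\pi(i)}\,{\rm sgn}\big(\sum_{j:\pi(j)=i}x_j\big)&\text{on levels }0,\dots,h-1\,,\\
x_{\pi(i)}&\text{on levels }-\ell+1,\dots,-1\,,\\
0&\text{on levels $-\ell$ and $h$}\,.
\end{cases}
\]
For every $t\in[-\delta_0,\delta_0]$, the weights $\gamma_i=(1-tZ_i)/(1-\delta_0)$ give a $(\mc G,\kappa)$-pair. Let $\phi_t$ be its mean-zero potential, and let $g(t)=\E[\phi_t\chi_{\mc S_*}]$. No ball of radius $r$ contains $\mc S_*$. Hence, for $r$-local $\psi$ and $j\in\mc S_*$,
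\[
|g(t)|=\big|\E[\chi_{\mc S_*}D_j(\phi_t-\psi)]\big|\le\|D_j(\phi_t-\psi)\|_2\,.
\]
It suffices to show that $\max_{|t|\le\delta_0}|g(t)|\to\infty$ as $h\to\infty$.

\emph{A power series.} The operator $L=\sum_iD_i$ multiplies $\chi_{\mc S}$ by $|\mc S|$. On mean-zero functions, define $T=L^{-1}\sum_iZ_iD_i$ and $\|f\|_*^2=\sum_i\|D_if\|_2^2\ge\|f\|_2^2$. Then $T$ is a contraction for $\|\cdot\|_*$, because
\[
\|Tf\|_*^2=\sum_i\E[(D_iTf)\,Z_iD_if]\le\|Tf\|_*\|f\|_*\,.
\]
As $Z_iu_i=0$ for all $i$, equation \eqref{eq:poisson} reads $(I-tT)\phi_t=\phi_0$, with $\phi_0=\frac12\sum_iu_i$ and $\|\phi_0\|_*^2=d^h/2$. Therefore
\begin{equation}\label{eq:series}
g(t)=\sum_{n\ge0}g_nt^n\,,\qquad g_n=\E[\chi_{\mc S_*}T^n\phi_0]\,,\qquad|g_n|\le d^{h/2}\,.
\end{equation}

\emph{One coefficient.} We compute $g_N$ for $N=h+\ell-1$. We have
\[
T\chi_{\mc S}=\sum_{i\in\mc S}\ \sum_{\mc K\not\ni i}\frac{\E[Z_i\chi_{\mc K}]}{|\mc S\triangle\mc K|}\,\chi_{\mc S\triangle\mc K}\,,
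\]
where $\mc K$ contributes only if it consists of $\pi(i)$ and some children of $i$. We say that $i$ acts in the step $\mc S\to\mc S\triangle\mc K$.

Fix a node $a_h$ on level $h$, and let $a_s$ be its ancestor on level $s$. Consider a sequence of $N$ steps from $\{a_{h-1},a_h\}$ to $\mc S_*$. The smallest level met by the set drops by at most one per step, and must drop by $N$ in total. So it drops at every step, and the acting nodes are $a_{h-1},a_{h-2},\dots,a_{-\ell+1}$, in this order.

For $s\ge0$, the step in which $a_s$ acts is the last that can alter level $s+1$, so it must empty that level. By induction, this step is $\{a_s,a_{s+1}\}\to\{a_{s-1},a_s\}$. Its weight is $\mu/2$, where
\[
\mu=2^{-(d-1)}\binom{d-1}{(d-1)/2}\ge\frac1{\sqrt{2d}}
\]
is the correlation between the majority of $d$ uniform signs and one of them. The remaining $\ell-1$ steps add one node each and have weights $1/3,\dots,1/(\ell+1)$. Summing over the $d^h$ choices of $a_h$, each with coefficient $1/2$ in $\phi_0$,
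\begin{equation}\label{eq:coefficient}
g_N=\frac{(d\mu/2)^h}{(\ell+1)!}\ge\frac{d^{h/2}\,3^{-N}}{(\ell+1)!}\,.
\end{equation}

\emph{Choice of $t$.} By Bernstein's inequality \cite[Chapter 4]{DL}, a polynomial of degree at most $n$ that is bounded by $1$ on $[-1,1]$ is bounded by $(1+\sqrt2)^n$ inside the ellipse with foci $\pm1$ and semi-axes $\sqrt2$ and $1$. This region contains the unit disc, so the same bound holds for the coefficients. Apply this to $z\mapsto\sum_{n\le2N}g_n(\delta_0z)^n$, noting that $(1+\sqrt2)^2<6$. By \eqref{eq:series}, the terms with $n>2N$ contribute at most $d^{h/2}\delta_0^{2N}$ to $g$. With \eqref{eq:coefficient}, we obtain
\[
\max_{|t|\le\delta_0}|g(t)|\ge d^{h/2}\Big(\frac{\delta_0}{18}\Big)^N\Big(\frac1{(\ell+1)!}-(18\delta_0)^N\Big)\,.
\]
Since $18\delta_0<1$ and $\sqrt d\,\delta_0>18$, the right side tends to infinity with $h$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

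For the decomposition of a finite game into an exact potential game and a $\gamma$-harmonic game, the separability theorem of \cite{ACF} holds precisely when $\gamma$ is a product co-measure. It is the limiting case of an inequality valid for all co-measures, whose best constant is $1/\sinh((k+1)\alpha)$ and does not depend on the network. The network matters once the error is measured player by player.

Two questions remain open: (i) the exact critical degree between the two bounds of Theorem \ref{theo:degree}; and (ii) whether, for degrees below a small multiple of $(\kappa-1)^{-2}$ and reference probabilities bounded below, the decay in Theorem \ref{theo:degree}(i) also holds at every strategy profile.

\end{document}
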